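# PAIR-INTERACTION POTENTIALS WITH PRESCRIBED PATTERN FREQUENCIES

Claude

*Autonomous unpublished manuscript*

## Summary

We ask what a translation-invariant pair-potential implies about the frequencies of $k\times k$ patterns in its Gibbs random fields. For the Ising model with an external field, the answer is a symmetry under the half-turn $\xi\mapsto-\xi$, and nothing else. Given any stationary binary field, we construct an Ising potential of finite range whose only ergodic Gibbs fields are an approximation of that field and the half-turn of this approximation. No hidden variables are used. Potentials of range $D$ can prescribe the frequencies on windows of side $\sqrt{c\log D}$, and this order is optimal for couplings of at most exponential size. The approximation extends to texture models and general Ising models with many grey-levels, provided the one-site term is free. It follows that a generic stationary field with finitely many integer values is determined, up to the half-turn, by its mean and autocovariance.

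*Key words and phrases:* Gibbs random fields, pair-potentials, pattern frequencies, texture, ground states, homometry.

## 1. Introduction.

Ji (1990) studies Gibbs random fields (GRF) on $\mathbb Z^2$ in which two pixels interact through $J(\xi-\eta)U(x_\xi,x_\eta)$. The kernel $U$ is known and the sequence $J$ is not. His sieve estimator is computed from the table of frequencies of all $k\times k$ patterns in an $n\times n$ picture, where $k$ is about $\sqrt{c\log n}$. With $q$ grey-levels this table has $q^{k^2}$ entries, while only $O(k^2)$ couplings fit inside the window. One might expect the table to be heavily constrained. *Which tables can a pair-potential produce?*

Phase transitions make one reading of the question trivial. Strong ferromagnetic bonds at the lags $(L,0)$ and $(0,L)$ split the lattice into $L^2$ independent Ising models, so every $L$-periodic binary picture is close to *some* phase. Such a potential specifies no texture. We therefore require the table to appear under *every* GRF of the potential.

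One obstruction is then immediate: a pair-potential cannot distinguish a picture from its half-turn. We prove that there is no other. For example, let $X_{(i,j)}=\alpha_i\alpha'_j$ with independent fair signs, the even texture of Julesz, Gilbert and Victor (1978). Its pixels are pairwise independent, but their product over each $2\times2$ square is $1$. For any $k$, some two-body Ising model reproduces its $k\times k$ table in all of its phases, to any given accuracy.

The approximation theorems known to us enlarge the model. Künsch, Geman and Kehagias (1995) proved that hidden nearest-neighbour Markov fields are dense among stationary fields; the hidden alphabet grows with the accuracy. Zhu, Wu and Mumford (1997) use many-body potentials. De las Cuevas and Cubitt (2016) simulate any finite spin system on a designated subset of the spins of an Ising model with site-dependent couplings. Kohler and Cubitt (2019) restore translation invariance, with a large alphabet that encodes a Turing machine. Here the alphabet and the kernel are fixed, the potential is translation-invariant, and every pixel is counted without decoding. The design of pair interactions with a given ground state has been studied for particular targets, for instance by Cohn and Kumar (2009) and, numerically for lattice spins, by DiStasio et al. (2013). Our Proposition 4.1 shows that every target on a long cycle of prime length becomes attainable after it is repeated and slightly altered.

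The result also bears on second-order statistics. Quite different stationary fields can share a mean and a covariance. The even texture and coin tossing are an example, and Baake and Grimm (2011) survey this homometry problem. Chubb and Yellott (2000) proved that a finite image is determined by its pair statistics, but their argument uses the boundary of the image. We show that among stationary fields homometry is exceptional in the sense of Baire category.

Two limitations should be stated.

(i) Our potentials are strong, and their GRF are small perturbations of crystals with a long period.

(ii) With more than two grey-levels, the one-site term is chosen along with $J$. For the general Ising model this cannot be avoided (Lemma 3.1).

Section 2 describes the model and Section 3 states the results. The main construction, on a finite cyclic group, is in Section 4. Section 5 transfers it to $\mathbb Z^2$ and proves the theorems. Section 6 contains further remarks.

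## 2. Mathematical model and preliminaries.

### 2.1 Pair-potentials.

Let $S$ be a set of $q\ge2$ grey-levels and let $\Omega=S^{\mathbb Z^2}$. Fix a kernel $U(z,z')=\langle\phi(z),\phi(z')\rangle$, where $\phi$ maps $S$ into a Euclidean space. Throughout we assume one of the following.

(B1) The vectors $\phi(z)$, $z\in S$, are affinely independent.

(B2) $S\subset\mathbb Z$ and $\phi(z)=z$.

Positive constants $c,C$ depend only on $\phi$, unless stated otherwise, and may change from line to line. The norm on $\mathbb Z^2$ is the maximum norm.

A *potential* $\theta=(V,J)$ consists of a function $V:S\to\mathbb R$ and a finitely supported even function $J:\mathbb Z^2\to\mathbb R$ with $J(0)=0$. Its formal energy is

$$-\sum_\xi V(x_\xi)-\frac12\sum_{\xi,\eta}J(\xi-\eta)U(x_\xi,x_\eta).\tag{2.1}$$

Its *range* is the largest $\|\xi\|$ with $J(\xi)\ne0$, and $\|\theta\|=\max|V|+\sum|J(\xi)|$. We write $\mathcal G(\theta)$ for the set of its infinite-volume GRF, stationary or not [cf. Georgii (1988)].

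**Example 2.1.** The general Ising model has $S=\{\pm1,\dots,\pm r\}$ and $U(z,z')=zz'$. It satisfies (B2), and our construction uses only $V(z)=hz+h'z^2$. For $r=1$ it also satisfies (B1), and (2.1) is the ordinary Ising energy with a uniform field $h$.

**Example 2.2.** The texture model of Geman and Graffigne (1986), as used by Ji, has $U(z,z')=1/(1+\sigma(z-z')^2)$ with $\sigma>0$. As a function of $z-z'$, this is the characteristic function of a Laplace density. Hence the matrix $U$ is strictly positive definite, and (B1) holds for any number of grey-levels. The Potts kernel also satisfies (B1).

### 2.2 Pattern frequencies.

Put $(\tau_\xi x)_\eta=x_{\xi+\eta}$ and $\Lambda_k=\{0,\dots,k-1\}^2$. Let $\mathcal M$ be the set of stationary probability measures on $\Omega$, with the weak topology. The $\Lambda_k$-marginal of a measure is its *table*, and $\|\mu-\nu\|_k$ is the $\ell^1$-distance between two tables.

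Let $\check\mu$ be the image of $\mu$ under the half-turn. We call $\mu$ *symmetric* if $\check\mu=\mu$. Write $[\mu,\check\mu]$ for the set of mixtures of $\mu$ and $\check\mu$, and put

$$d_k(\nu,\mu)=\min\{\|\nu-\mu'\|_k:\ \mu'\in[\mu,\check\mu]\}.$$

For symmetric $\mu$ this is just $\|\nu-\mu\|_k$.

As in Ji (1990), let $X^n$ be the periodic extension of $X_{\Lambda_n}$, and let

$$R_{n,X}=n^{-2}\sum_{\xi\in\Lambda_n}\delta_{\tau_\xi X^n}$$

be the empirical measure. The sieve estimator of size $k$ is a function of its table.

## 3. Main results.

### 3.1 What cannot be prescribed.

**Lemma 3.1.** (i) *If $P\in\mathcal G(\theta)$, then $\check P\in\mathcal G(\theta)$.*

(ii) *In Example 2.1 with $V(z)=hz$, every GRF satisfies $P(|X_0|=1)\le P(|X_0|=r)$.*

**Proof.** The energy (2.1) is invariant under the half-turn, which gives (i). In (ii), the conditional law of $X_0$ given the other pixels is proportional to $e^{tz}$ for some $t$, and $\cosh t\le\cosh rt$. □

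### 3.2 What can be prescribed.

**Theorem 3.1.** *Let $\mu\in\mathcal M$, $k\ge1$ and $\epsilon>0$. There are a potential $\theta$ and an ergodic $P\in\mathcal M$ such that*

$$\|P-\mu\|_k\le\epsilon\qquad\text{and}\qquad\mathcal G(\theta)\cap\mathcal M=[P,\check P].$$

With Lemma 3.1(i), this answers our question.

**Corollary 3.1.** *A field $\mu\in\mathcal M$ is symmetric if and only if, for every $k$ and $\epsilon>0$, there is a potential all of whose stationary GRF $P$ satisfy $\|P-\mu\|_k\le\epsilon$.*

The next theorem concerns a single picture and covers non-stationary GRF as well.

**Theorem 3.2.** *Let $\mu\in\mathcal M$, $k\ge1$ and $0<\epsilon\le\frac12$. There are a potential $\theta$ and an integer $n_0$ such that*

$$P\big(d_k(R_{n,X},\mu)>\epsilon\big)\le e^{-n^2}\qquad\forall\,P\in\mathcal G(\theta),\ \forall\,n\ge n_0.\tag{3.1}$$

*Under* (B1), *the range of $\theta$, the norm $\|\theta\|$ and $n_0$ can all be taken to be at most $(q^{k^2}/\epsilon)^C$.*

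In particular, assume (B1) and fix $0<\kappa\le1$. For a small $c=c(\kappa,\phi)$ and large $n$, potentials of range and norm at most $n^\kappa$ can give an $n\times n$ picture any symmetric stationary table of size $k\le\sqrt{c\log n}$, with error $n^{-c}$. This is the scale of Ji's sieve. There is no conflict with his consistency theorem, in which the potential is fixed as $n$ grows.

The exponential dependence on $k^2$ is necessary unless the couplings are enormous.

**Proposition 3.1.** *Let $k\ge C$ and $D,L\ge1$. Suppose that for every symmetric $\mu$, some potential of range at most $D$ and norm at most $L$ satisfies* (3.1) *with $\epsilon=1/10$ and some $n_0$. Then*

$$D^2\log(2+L)\ge c\,q^{k^2}/k^2.$$

Thus under (B1), with $D\le L\le e^D$ and $\epsilon=1/10$, the largest window on which all symmetric tables can be prescribed has side of order $\sqrt{\log D}$.

Finally, the *second-order statistics* of $\mu\in\mathcal M$ are $E_\mu\phi(X_0)$ and the numbers $E_\mu U(X_0,X_\xi)$, $\xi\in\mathbb Z^2$. Under (B2) they amount to the mean and the autocovariance.

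**Theorem 3.3.** *Let $\mathcal R$ be the set of $\mu\in\mathcal M$ such that every $\nu\in\mathcal M$ with the same second-order statistics as $\mu$ lies in $[\mu,\check\mu]$. Then $\mathcal R$ is a dense $G_\delta$ subset of $\mathcal M$.*

## 4. Ground states on a cycle.

A *motion* of an abelian group $G$ is a map $g\mapsto g_0\pm g$. For finite $G$ and $x\in S^G$, let $O(x)$ be the set of all $x\circ\gamma$ with $\gamma$ a motion. A *pair functional* on $S^G$ is a function

$$F(x)=\text{const}+\Big\langle v,\sum_g\phi(x_g)\Big\rangle+\sum_{d\in G}K(d)\sum_gU(x_g,x_{g+d}).$$

Its *size* is $|v|+\sum|K(d)|$. Pair functionals are invariant under motions. If $\Psi(g)=\sum_{d}\alpha(d)\phi(x_{g+d})$ with real $\alpha$, then for each $d'$ the sum $\sum_g\langle\Psi(g),\Psi(g+d')\rangle$ is a pair functional of size at most $(\sum|\alpha(d)|)^2$.

**Proposition 4.1.** *Let $p\ge C$ be prime and let $y^0\in S^{\mathbb Z_p}$. There are a multiple $N$ of $p$, a configuration $x\in S^{\mathbb Z_N}$ and a pair functional $F$ such that*

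(i) *$x_g=y^0_{g\bmod p}$ for all but at most $Cp^{-1/4}N$ values of $g$;*

(ii) *$F=0$ on $O(x)$, and $F\ge1$ elsewhere;*

(iii) *under* (B1), *$N$ and the size of $F$ are at most $p^C$.*

The idea is to repeat the picture many times and add a sparse set of marks. A congruence forces the marks to exist, pair interactions fix their positions, and their positions determine the picture. Imposing constraints through convolution equations on auxiliary finite groups is a device familiar from tiling problems; see Greenfeld and Tao (2024).

### 4.1 Two lemmas.

Under (B1), let $\mathcal A$ be $S$ with one element removed. For $a\in\mathcal A$, choose $b(a)\ne a$ to minimize $|\phi(b(a))-\phi(a)|$. Under (B2), let $\delta$ be the smallest gap in $S$, choose $a$ with $a,a+\delta\in S$, and put $\mathcal A=\{a\}$ and $b(a)=a+\delta$. If both assumptions hold, we use (B1).

Put $v_a=\phi(b(a))-\phi(a)$. Call $z\in S$ an *$a$-base* if $\phi(z)+v_a\in\phi(S)$. Under (B1), affine independence shows that $a$ is the only $a$-base. In both cases,

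$$|\phi(z')-\phi(z)|\ge|v_a|\quad\text{if $z$ is an $a$-base and } z'\ne z.\tag{4.1}$$

**Lemma 4.1.** *For a prime $p\ge C$, one can change at most $3p^{3/4}$ entries of $y^0$ to obtain $y$ such that the sets $Y_a=\{u:y_u=a\}$, $a\in\mathcal A$, are non-empty and have the following property.*

*Under* (B1): *$\gamma Y_a\cap\gamma'Y_{a'}\ne\emptyset$ whenever $a\ne a'$ and $\gamma\ne\gamma'$ are motions of $\mathbb Z_p$.*

*Under* (B2): *there are a primitive $p$-th root of unity $\zeta$ and a probability vector $\lambda$ on $Y_a$ such that $\hat y=\sum_uy_u\zeta^u$ satisfies*

$$\hat y+\frac\delta2\sum_u\lambda_u\zeta^u=0.\tag{4.2}$$

**Proof.** Independently at each site, with probability $p^{-1/4}$, replace $y^0_u$ by a uniform element of $S$. With probability tending to one, at most $2p^{3/4}$ entries change and no $Y_a$ is empty. All estimates here are uniform in $y^0$.

Assume (B1). A motion $\gamma\ne\mathrm{id}$ admits $(p-1)/2$ disjoint pairs $(u,\gamma u)$ of distinct sites. Each pair receives the levels $(a,a')$ with probability at least $p^{-1/2}q^{-2}$. Hence $\gamma Y_a\cap Y_{a'}=\emptyset$ has probability at most $e^{-c\sqrt p}$. A union bound over $\gamma,a,a'$ finishes this case.

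Assume (B2). Divide the unit circle into $1000$ equal arcs. By Chernoff's bound, with probability tending to one, for every primitive root $\zeta$ each arc contains at least $cp^{3/4}$ points $\zeta^u$ with $u\in Y_a$. By Parseval's identity we can then choose $\zeta$ with $|\hat y|\le C\sqrt p$.

Given $\omega$ with $|\omega|=1$, changing a suitable entry from $a$ to $a+\delta$ adds $\delta\omega$ to $\hat y$, with an error of at most $\delta/100$. After $O(\sqrt p)$ such changes we have $|\hat y|\le\delta$. Now $-\hat y/\delta$ is a sum of two numbers of modulus one, so two more changes give $|\hat y|\le\delta/50$. No arc has been exhausted. Therefore the convex hull of $\{\zeta^u:u\in Y_a\}$ contains the disc of radius $\frac12$ about $0$, and in particular the point $-2\hat y/\delta$. □

A subset $B$ of an abelian group is a *$B_3$-set* if a sum of three elements of $B$, with repetitions allowed, determines the summands up to order [cf. Bose and Chowla (1962)].

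**Lemma 4.2.** *Let $B$ be a finite $B_3$-set. If $|B'|=|B|$ and $B'-B'\subset B-B$, then $B'$ is the image of $B$ under a motion.*

**Proof.** Write $B=\{\alpha_i\}$ and translate $B'$ so that it contains $0$. Each non-zero element of $B'$ equals $\alpha_i-\alpha_j$ for a unique pair $(i,j)$ with $i\ne j$. If $(i,j)$ and $(i',j')$ are two such pairs, the difference of the two elements is $\alpha_e-\alpha_f$ for some $e,f$. Thus $\{i,j',f\}=\{j,i',e\}$ as multisets. If $i\ne i'$, then $i=e$, and consequently $j'=j$.

So any two of the pairs agree in one coordinate. It follows that they all agree in the first coordinate or all agree in the second. Hence $B'\subset\alpha_i-B$ or $B'\subset B-\alpha_j$, and equality holds by cardinality. □

### 4.2 Construction of $x$.

Take $y$ from Lemma 4.1. Choose distinct primes $T_a>p$ and $M_a>100T_a^6$ for $a\in\mathcal A$, and put $\ell_a=(M_a-1)/2$. Choose also maps $u_a:\mathbb Z_{T_a}\to Y_a$. The choices are made as follows.

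Under (B1), take $u_a$ onto, with $T_a\le Cp$ and $M_a\le Cp^6$.

Under (B2) we omit the index $a$. Let $\epsilon_0$ be the smallest non-zero value of $|\hat y'-\hat y|$ over $y'\in S^{\mathbb Z_p}$. By (4.2), we can take $T$ so large, and the frequencies of $u(\cdot)$ so close to $\lambda$, that

$$\Big|\hat y+\frac{\delta\ell}{MT}\sum_t\zeta^{u(t)}\Big|<\frac{\epsilon_0}2.\tag{4.3}$$

Put

$$H_a=\mathbb Z_{T_a}\times\mathbb Z_{M_a},\qquad G_a=\mathbb Z_p\times H_a,\qquad G=\mathbb Z_p\times\prod_aH_a.$$

The Chinese remainder theorem identifies $G$ with $\mathbb Z_N$, where $N=p\prod_aT_aM_a$. Write $g=(u,(t_a,s_a)_{a\in\mathcal A})$, so that $u=g\bmod p$. We regard each factor as a subgroup of $G$, and a function on $G_a$ as a function on $G$ through the projection. We shall use three kinds of cosets:

- an *$a$-line* is a coset of $\mathbb Z_{M_a}$;
- an *$a$-layer* is a coset of $\mathbb Z_p\times\mathbb Z_{M_a}$;
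- an *$a$-sheet* is a coset of $H_a$.

Let $e_a$ be the element $1$ of $\mathbb Z_{M_a}$, and define

$$B_a=\{(u_a(t),\,t,\,t+3T_at^2+27T_a^3t^3):\ 0\le t<T_a\}\subset G_a.$$

A sum of three last coordinates is less than $M_a$. It determines the first three power sums of the three values of $t$, and hence these values up to order. So $B_a$ is a $B_3$-set.

For $B\subset G_a$, let $\chi_B$ be the indicator of $B+\{e_a,2e_a,\dots,\ell_ae_a\}$. These intervals are the *marks*. Define $x$ by

$$\phi(x_g)=\phi(y_u)+\sum_av_a\chi_{B_a}(g).\tag{4.4}$$

This makes sense: if $\chi_{B_a}(g)=1$, then $y_u=a$, the other terms vanish, and $x_g=b(a)$. Each $\chi_{B_a}$ has density less than $1/p$, so Proposition 4.1(i) holds.

### 4.3 Construction of $F$.

Let $x'$ denote a variable configuration. Put $\Phi(g)=\phi(x'_g)$ and $\Delta_d\Phi(g)=\Phi(g+d)-\Phi(g)$. We shall define pair functionals $F_1,F_2,\dots$ in turn. Starting from $\mathcal X_0=S^G$, let $\mathcal X_j$ be the set of minimizers of $F_j$ on $\mathcal X_{j-1}$. In each step $x$ attains the minimum, so $O(x)\subset\mathcal X_j$. The *gap* of $F_j$ is its smallest excess over the minimum on $\mathcal X_{j-1}\setminus\mathcal X_j$.

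*Step 1: a congruence.* Consider the linear conditions

(a) $\sum_g\Phi(g)=\sum_g\phi(x_g)$;

(b) $\Delta_d\Delta_{d'}\Phi(g)=0$ for all $g$, all $d\in H_a$ and $d'\in H_{a'}$, and all $a\ne a'$;

(c) for all $a$, $g$ and $d\in\mathbb Z_{T_a}$, the sums of $\Phi$ over the $a$-layers through $g$ and $g+d$ are equal.

By (4.4), $x$ satisfies them. Let $F_1$ be the sum, over all these equations, of the squared norm of the difference of the two sides. Each difference lies in the group $\mathcal L$ generated by the vectors $\phi(z)-\phi(z')$. Under either assumption $\mathcal L$ is discrete, so the gap is at least $c$.

We claim that for $x'\in\mathcal X_1$, every $a$-layer $\Gamma$ satisfies

$$\sum_{g\in\Gamma}\big(\Phi(g)-\phi(a)\big)\equiv\ell_av_a\pmod{M_a\mathcal L}.\tag{4.5}$$

Let $d'\in H_{a'}$ with $a'\ne a$. By (b), $\Delta_{d'}\Phi$ is constant on $a$-lines, so shifting $\Gamma$ by $d'$ does not change the residue of the left side. Together with (c), this shows that all $a$-layers have the same residue. The number of $a$-layers is prime to $M_a$. So by (a) the residue is the same as for $x$, and for $x$ it is $\ell_av_a$.

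*Step 2: one mark in each layer.* Let

$$F_2=\sum_a\sum_g|\Delta_{e_a}\Phi(g)|^2.$$

Fix $x'\in\mathcal X_1$ and an $a$-layer. Under (B1), the coefficient of $\phi(a)$ in (4.5) shows that the number of $a$'s in the layer is not divisible by $M_a$. Hence some non-constant $a$-line in the layer contains $a$. Under (B2), $\ell\delta$ is not divisible by $M$, so some line in the layer is non-constant. In either case that line has at least two jumps of length at least $|v_a|$. Thus the layer contributes at least $2|v_a|^2$ to the $a$-th sum. The squared jumps belong to a fixed finite set, so the gap is at least $c$.

Suppose that equality holds. Then the layer has just one non-constant line, and this line consists of two intervals, with levels $z$ and $z'$. Name them so that $z=a$ under (B1), and $z'=z+\delta$ under (B2). If $z'$ occupies $\ell'$ sites, then (4.5) reads

$$\ell'\big(\phi(z')-\phi(z)\big)\equiv\ell_av_a\pmod{M_a\mathcal L}.$$

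Since $0<\ell'<M_a$, this forces $\phi(z')-\phi(z)=v_a$ and $\ell'=\ell_a$.

By (b), $\Delta_{e_a}\Phi$ depends only on the coordinates in $G_a$. Consequently, for $x'\in\mathcal X_2$ there are sets $B'_a\subset G_a$, with one point for each value of $t_a$, such that

$$\Phi-v_a\chi_{B'_a}\ \text{ has a constant value $\phi(z)$, $z\in S$, on each $a$-line.}\tag{4.6}$$

Call $z$ the *background* of the line. The background of a marked line is an $a$-base.

*Step 3: the positions of the marks.* Put $\Psi_a(g)=\Phi(g)+\Phi(g-\ell_ae_a)$. The interval $\{1,\dots,\ell_a\}$ and its shift by $\ell_a$ partition $\mathbb Z_{M_a}\setminus\{0\}$. So by (4.6), $\Psi_a+v_a1_{B'_a}$ is constant on $a$-lines.

Since $|B_a-B_a|<M_a$, there is a function $K_a$ on $G_a$ which equals $-1$ on $B_a-B_a$, is non-negative elsewhere, and sums to zero on each $a$-line. Let

$$F_3=\sum_a\sum_{d\in G_a}K_a(d)\sum_g\langle\Psi_a(g),\Psi_a(g+d)\rangle.$$

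Adding to $\Psi_a$ a function that is constant on $a$-lines does not change this expression. On $\mathcal X_2$ we therefore have

$$F_3=\sum_a|v_a|^2\frac N{|G_a|}\sum_{\alpha,\alpha'\in B'_a}K_a(\alpha'-\alpha).$$

The inner sum is $-T_a^2$ if $B'_a-B'_a\subset B_a-B_a$, and is at least $-T_a^2+1$ otherwise. So the gap is at least $c$. By Lemma 4.2, for $x'\in\mathcal X_3$ each $B'_a$ is the image of $B_a$ under a motion. The reflection of an interval is a translate of it, so there are motions $\gamma_a$ of $G_a$ with

$$\chi_{B'_a}=\chi_{B_a}\circ\gamma_a^{-1}.\tag{4.7}$$

*Step 4: a common background.* Let $\Sigma_a(g)$ be the sum of $\Phi$ over the $a$-line through $g$, and let

$$F_4=\sum_a\sum_{d\in\mathbb Z_{T_a}}\sum_g|\Sigma_a(g+d)-\Sigma_a(g)|^2.$$

Each term compares two lines of one $a$-sheet. A line with background $z$ has sum $M_a\phi(z)$ if it is unmarked, and $M_a\phi(z)+\ell_av_a$ if it is marked. There are two cases.

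- Both lines are marked, or both are unmarked. The distance between the sums is $0$ if the backgrounds agree, and at least $c$ otherwise.
- Exactly one line is marked. The distance is $\ell_a|v_a|$ if the backgrounds agree. Otherwise, by (4.1), it is at least $(M_a-\ell_a)|v_a|=(\ell_a+1)|v_a|$.

By (4.7), for each $a$ the number of terms of the second kind is the same for all $x'\in\mathcal X_3$. Hence $F_4$ is minimal exactly when, for every $a$, the background is constant on each $a$-sheet. The gap is again at least $c$.

Let $x'\in\mathcal X_4$. The function $\Phi-\sum_av_a\chi_{B'_a}$ is invariant under every $H_a$, so it depends only on $u$. Over each $u$ there is a point at which all the $\chi_{B'_a}$ vanish. Therefore

$$\Phi(g)=\phi(y'_u)+\sum_av_a\chi_{B'_a}(g)\qquad\text{for some }y'\in S^{\mathbb Z_p}.$$

If $B'_a$ has a point over $u$, we can evaluate this at a point over $u$ where only $\chi_{B'_a}$ is non-zero. This shows that $y'_u$ is an $a$-base. Moreover, (a) gives

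$$\sum_u\phi(y'_u)=\sum_u\phi(y_u).\tag{4.8}$$

*Step 5: the marks determine the picture.* Assume (B1). Let $\bar\gamma_a$ be the motion of $\mathbb Z_p$ induced by $\gamma_a$. Since $u_a$ is onto, $y'=a$ on $\bar\gamma_aY_a$. These sets are therefore disjoint, and Lemma 4.1 shows that all the $\bar\gamma_a$ coincide. In particular they have the same sign, so a single motion of $G$ induces all the $\gamma_a$.

After applying this motion to $x'$, we may assume that $B'_a=B_a$ for every $a$. Then $y'=y$ on $\bigcup_aY_a$. By (4.8), each level occurs equally often in $y'$ and in $y$. Only one level lies outside $\mathcal A$, so $y'=y$. Hence $\mathcal X_4=O(x)$.

Assume (B2). Now $G=G_a$, so after a motion we may again assume that $B'=B$. Let

$$F_5=\Big|\sum_gx'_g\,\zeta^{\,g\bmod p}\Big|^2.$$

This is a pair functional, with $K(d)=\operatorname{Re}\zeta^{\,d\bmod p}$. Its value at $x'$ is

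$$(MT)^2\,\Big|\hat y'+\frac{\delta\ell}{MT}\sum_t\zeta^{u(t)}\Big|^2.$$

Suppose that $y'\ne y$. By (4.8), $y'-y$ is a non-constant integer vector. The minimal polynomial of $\zeta$ is $1+t+\dots+t^{p-1}$, so $\hat y'\ne\hat y$. Now (4.3) gives $F_5(x')>F_5(x)$. Hence $\mathcal X_5=O(x)$.

*Completion of the proof.* Shift and rescale each $F_j$ so that it vanishes on $\mathcal X_j$ and is at least $1$ on $\mathcal X_{j-1}\setminus\mathcal X_j$. Define

$$\tilde F_1=F_1,\qquad\tilde F_j=(1+\max|F_j|)\,\tilde F_{j-1}+F_j.$$

By induction, $\tilde F_j$ vanishes on $\mathcal X_j$ and is at least $1$ on the rest of $S^G$. The last of these functionals is the required $F$.

Under (B1) we have $N\le p^C$, and there are four functionals, each with size at most $N^C$ and gap at least $c$. A pair functional that vanishes somewhere is bounded by $CN$ times its size. This gives (iii). □

## 5. Gibbs fields on the lattice.

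### 5.1 From the cycle to the plane.

Given an integer $m$ and $x\in S^{\mathbb Z_N}$, define $x^*\in\Omega$ by $x^*_\xi=x_{\xi_1+m\xi_2}$. Let $\nu_x\in\mathcal M$ be the law of $\tau_{(i,0)}x^*$, where $i$ is uniform on $\{0,\dots,N-1\}$.

**Lemma 5.1.** *Let $\mu\in\mathcal M$, $0<\epsilon\le\frac12$ and $Q=q^{k^2}/\epsilon$. For each prime $p\ge Q^6$ there are $1\le m\le p$ and $y^0\in S^{\mathbb Z_p}$ with $\|\nu_{y^0}-\mu\|_k\le7\epsilon$.*

**Proof.** Put $L=\lceil k/\epsilon\rceil$, $m=\lfloor p/L\rfloor$ and $j=\lfloor p/L^2\rfloor$. Since $L^2\le2Q^2$ and $Q\ge4$, we have $j\ge Q^3$. The map $\xi\mapsto\xi_1+m\xi_2\bmod p$ is injective on $[0,m)\times[0,L)$. Place $j$ independent $L\times L$ samples from $\mu$ side by side in this rectangle, and fill the rest of $\mathbb Z_p$ arbitrarily.

Consider the $k\times k$ windows that lie inside one sample. Their table is an average of $j$ independent probability vectors, each with mean equal to the table of $\mu$. By the Cauchy–Schwarz inequality, its expected $\ell^1$-error is at most $(q^{k^2}/j)^{1/2}\le\epsilon$. The other windows form a fraction at most $L^2/p+2k/L\le3\epsilon$ of all $p$ windows. □

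Now fix $\mu$, $k$ and $\epsilon\le\frac12$. Apply Lemma 5.1 with $c\epsilon$ in place of $\epsilon$, taking the least admissible prime, and then apply Proposition 4.1. Part (i) of that proposition gives $\|\nu_x-\nu_{y^0}\|_k\le Ck^2p^{-1/4}$. For small $c$ we obtain

$$\|\nu_x-\mu\|_k\le\epsilon/2,\qquad p\le(q^{k^2}/\epsilon)^C.\tag{5.1}$$

Choose $C_0$ so that $C_0|\phi(z)-\phi(z')|^2\ge1$ whenever $z\ne z'$. For $X\in\Omega$ define

$$W(X)=F(X_{(0,0)},\dots,X_{(N-1,0)})+C_0|\phi(X_0)-\phi(X_{(N,0)})|^2+C_0|\phi(X_0)-\phi(X_{(-m,1)})|^2.\tag{5.2}$$

Then $W$ takes values in $\{0\}\cup[1,\infty)$. It is a constant plus a linear combination of terms $\langle v,\phi(X_\xi)\rangle$ and $U(X_\xi,X_\eta)$. Absorb the terms with $\xi=\eta$ into $V$. Up to a constant, $\sum_\xi W\circ\tau_\xi$ is then the energy (2.1) of a potential $\theta_0$ of range at most $N$. Under (B1), both $\|\theta_0\|$ and $\max W$ are at most $p^C$.

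Let $\mathcal O=\{(x')^*:x'\in O(x)\}$. This set consists of the translates of $x^*$ and of its half-turn, and every $W\circ\tau_\xi$ vanishes on it.

**Lemma 5.2.** *Let $j\ge1$. If $W(\tau_\eta X)=0$ for all $\|\eta\|\le3jN$, then $X$ agrees with an element of $\mathcal O$ on $[0,N+j)\times[0,j)$. If $W(\tau_\eta X)=0$ for all $\eta$, then $X\in\mathcal O$.*

**Proof.** For $\xi$ in the rectangle, the third term of (5.2) gives $X_\xi=X_{(\xi_1+m\xi_2,\,0)}$. The second term allows us to reduce $\xi_1+m\xi_2$ modulo $N$. The first shows that $(X_{(0,0)},\dots,X_{(N-1,0)})\in O(x)$. Only translates with $\|\eta\|\le3jN$ are used. If all translates vanish, the argument applies to every $\xi$. □

### 5.2 Proofs of the main results.

**Proof of Theorem 3.2.** Take $\theta=\beta\theta_0$ with $\beta>0$, and let $n\ge\rho=3kN$. Let $\mathcal W$ be the sum of $W\circ\tau_\eta$ over all $\eta$ within distance $N$ of $\Lambda_n$. Under any $P\in\mathcal G(\theta)$, the conditional law of $X_{\Lambda_n}$ given the other pixels is proportional to $e^{-\beta\mathcal W}$.

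Filling $\Lambda_n$ with $x^*$ gives $\mathcal W\le8nN\max W$, whatever the boundary condition. There are $q^{n^2}$ fillings in all. Hence, outside an event of probability at most $e^{-n^2}$,

$$\mathcal W\le8nN\max W+(1+\log q)\,n^2/\beta.\tag{5.3}$$

Call $\xi\in\Lambda_n$ *good* if every $\eta$ with $\|\eta-\xi\|\le\rho$ lies in $\Lambda_n$ and satisfies $W(\tau_\eta X)=0$. The fraction of sites that are not good is at most

$$\frac{4\rho}n+(2\rho+1)^2\,\frac{\mathcal W}{n^2}.$$

Take $\beta=C\rho^2/\epsilon$ and $n\ge n_0=\lceil C\rho^2N\max W/\epsilon\rceil$. Then (5.3) makes this fraction at most $\epsilon/4$.

By periodicity,

$$R_{n,X}=\frac1{n^2}\sum_{\xi\in\Lambda_n}\ \frac1N\sum_{i=0}^{N-1}\delta_{\tau_{\xi+(i,0)}X^n}.$$

For good $\xi$, Lemma 5.2 shows that the inner average has the table of $\nu_x$ or of $\check\nu_x$. Thus $d_k(R_{n,X},\nu_x)\le\epsilon/2$, and (3.1) follows from (5.1). The bounds under (B1) follow from (5.1), Proposition 4.1(iii) and the choice of $\beta$ and $n_0$. □

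**Proof of Theorem 3.1.** We use the theorem of Pirogov and Sinai (1975, 1976), with the completeness theorem of Zahradník (1984), in the following form.

> Suppose a translation-invariant energy of finite range on $S^{\mathbb Z^2}$ has a finite non-empty set $\mathcal O$ of periodic ground states, all invariant under $N\mathbb Z^2$, and satisfies the Peierls condition. For every large inverse temperature $\beta$ there are a non-empty set $\mathcal O_\beta\subset\mathcal O$ and GRF $P_\omega$, $\omega\in\mathcal O_\beta$, with these properties. Each $P_\omega$ is invariant and ergodic under $N\mathbb Z^2$. It satisfies $\sup_\xi P_\omega(X_\xi\ne\omega_\xi)\le\epsilon_\beta$, where $\epsilon_\beta\to0$ as $\beta\to\infty$. Every $N\mathbb Z^2$-invariant GRF is a mixture of the $P_\omega$.

The Peierls condition asks that, for a fixed large $j$, a finite change of a ground state costs energy at least proportional to the number of $j\times j$ squares on which the result agrees with no ground state.

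By Lemma 5.2, the periodic ground states of $\theta_0$ form our set $\mathcal O$. The same lemma shows that each square of the kind just described lies within distance $3jN$ of a site $\eta$ with $W\circ\tau_\eta\ge1$. Since $W\ge0$, the Peierls condition holds. This way of checking it is due to Holsztynski and Slawny (1978).

Take $\theta=\beta\theta_0$ with $\beta$ so large that $2k^2\epsilon_\beta\le\epsilon/2$. The image of $P_\omega$ under a motion of $\mathbb Z^2$ is an $N\mathbb Z^2$-ergodic GRF, so it equals some $P_{\omega'}$. As $\epsilon_\beta<\frac12$, the configuration $\omega'$ is the image of $\omega$. Motions act transitively on $\mathcal O$. Therefore $\mathcal O_\beta=\mathcal O$, and every $P_\omega$ is an image of $P_{x^*}$.

Let $P$ be the average of the translates of $P_{x^*}$ over $\Lambda_N$. It is an ergodic GRF with $\|P-\nu_x\|_k\le2k^2\epsilon_\beta$, so $\|P-\mu\|_k\le\epsilon$ by (5.1). Any stationary GRF is a mixture of the $P_\omega$. Averaging that mixture over translations shows that it lies in $[P,\check P]$. The reverse inclusion follows from Lemma 3.1(i) and convexity. □

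**Proof of Theorem 3.3.** The expectation of $W$ under a stationary measure depends only on the second-order statistics. If $\nu$ has the same second-order statistics as $\nu_x$, then $E_\nu W=0$. By Lemma 5.2, $\nu$ is carried by $\mathcal O$, so $\nu\in[\nu_x,\check\nu_x]$. Thus $\nu_x\in\mathcal R$, and $\mathcal R$ is dense by (5.1).

Let $\mathcal F_j$ be the set of $\mu$ for which some $\nu\in\mathcal M$ has the same second-order statistics and satisfies $d_j(\nu,\mu)\ge1/j$. This set is closed, because $\mathcal M$ is compact and the functions involved are continuous. The number $d_j(\nu,\mu)$ is non-decreasing in $j$, and it vanishes for all $j$ exactly when $\nu\in[\mu,\check\mu]$. Hence $\mathcal M\setminus\mathcal R=\bigcup_j\mathcal F_j$. □

**Proof of Proposition 3.1.** The $q^{k^2}$ configurations invariant under $k\mathbb Z^2$ fall into at least $q^{k^2}/(2k^2)$ classes under motions. The uniform measures on these classes are symmetric, and their tables have disjoint supports. Form $j\ge cq^{k^2}/k^2$ disjoint pairs of these measures. A binary word of length $j$ selects one measure from each pair; take the average of those selected. The Varshamov–Gilbert bound gives at least $2^{j/8}$ words at mutual Hamming distance at least $j/8$. We obtain as many symmetric measures whose tables are at mutual distance at least $\frac14$.

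Let $\theta,\theta'$ satisfy (3.1) for two of these measures $\mu,\mu'$, and suppose that $\|\theta-\theta'\|\le c_0$. With arbitrary boundary conditions, the two energies in $\Lambda_n$ differ by at most $Cc_0n^2+O(n)$. Choose $c_0$ small. Then for $P\in\mathcal G(\theta)$, $P'\in\mathcal G(\theta')$ and every event $A$ depending on $X_{\Lambda_n}$,

$$P'(A)\le e^{n^2/2+O(n)}P(A).$$

So with $P'$-probability tending to one, the table of $R_{n,X}$ is within $\frac1{10}$ of the tables of both $\mu$ and $\mu'$. This is impossible.

The potentials are therefore $c_0$-separated points in a ball of radius $L$, in a normed space of dimension at most $CD^2$. Comparing volumes gives $2^{j/8}\le(1+2L/c_0)^{CD^2}$, which is the assertion. □

## 6. Concluding remarks.

For the kernels considered here, with a free one-site term and unrestricted range and strength, the pair form of a potential imposes no constraint on approximate pattern frequencies beyond stationarity and the half-turn. The content of the model at the scale of a sieve comes from quantitative assumptions, such as Ji's exponential decay (A2) and his a priori bound (A5).

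Proposition 4.1 does not involve the dimension. On $\mathbb Z$, one concatenates the samples in Lemma 5.1 and deletes the last term of (5.2), and the proofs of Theorems 3.2 and 3.3 go through. A potential of finite range on $\mathbb Z$ has only one GRF. Hence the weak closure of the finite-range Ising chains is exactly the set of time-reversible stationary binary processes.

Three questions remain open. Can Corollary 3.1 be achieved on $\mathbb Z^2$ by potentials with a unique GRF? Which tables occur in Example 2.2 if one insists on $V\equiv0$? And which tables occur when $\|\theta\|$ is bounded but the range is not?
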